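# Discrete attainable sets in step 2 Carnot groups: a fractional power in the growth function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the points attainable in at most $n$ unit steps along the coordinate controls for the system $\dot x_0=u_0$, $\dot x_i=u_i$, $\dot y_i=x_0u_i$, $i=1,\dots,m$. This number is the growth function of a step 2 nilpotent group $\Gamma_m$ with respect to its standard generators. For every $m\geqslant2$ we prove that it equals
$$c_0n^{3m+1}+c_1n^{3m}-(c_2+o(1))\,n^{3m-\frac1{2m-1}},\qquad c_2>0 .$$
Hence the growth series is transcendental, although $c_0$ is rational. Another generating set of $\Gamma_m$ has the same leading coefficient and a rational growth series. The fractional power comes from one type of face of the attainable set, and $c_2$ is an integral over the space of affine lattices.

## 1. Introduction

Fix an integer $m\geqslant2$. The space $\mathbb R\times\mathbb R^m\times\mathbb R^m$ with the product
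$$(x_0,x,y)\cdot(x_0',x',y')=(x_0+x_0',\ x+x',\ y+y'+x_0x')$$
is a Carnot group $G_m$ of rank $m+1$ and step 2. It carries the left-invariant control system
$$\dot x_0=u_0,\qquad \dot x_i=u_i,\qquad \dot y_i=x_0u_i,\qquad |u_0|+\dots+|u_m|\leqslant1. \tag{1}$$
Splitting each $u_i$ into its positive and negative parts gives a system with positive controls. The group $G_2$ is the quotient of the free Carnot group of rank 3 and step 2 by a central line. On that free group, the attainable set for three positive controls was found by H. Abels and È. B. Vinberg [2]. A. V. Podobryaev [1] parametrized its faces by the switching times of extremal trajectories.

We ask what happens to the faces of an attainable set when switchings are allowed only at integer times. Let $\Gamma_m\subset G_m$ be the group of integer points, let $s_0=(1,0,0)$ and $s_i=(0,e_i,0)$, and put
$$S=\{1,s_0^{\pm1},\dots,s_m^{\pm1}\},\qquad b(n)=|S^n|,\qquad D=3m+1 .$$
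The discrete attainable set $S^n$ is the ball of the word metric. The function $b(n)$ is the *growth function*, and $\sum b(n)z^n$ is the *growth series*.

For a finitely generated nilpotent group of growth degree $D$, P. Pansu [3] proved that $b(n)\sim c_0n^D$. In step 2, M. Stoll [4] bounded the remainder by $O(n^{D-1})$. See [5, 6] for higher step. More is known when the growth series is rational, since then $b(n)$ is eventually a quasi-polynomial. This holds for all generating sets of virtually abelian groups (M. Benson [7]) and of the Heisenberg group (M. Duchin and M. Shapiro [8]). Stoll [9] found transcendental growth series in the higher Heisenberg groups by showing that $c_0$ is transcendental.

In this paper we find three terms of the asymptotics of $b(n)$ for $(\Gamma_m,S)$. In rank 3 the result is
$$b(n)=c_0n^7+c_1n^6-(c_2+o(1))\,n^{17/3},\qquad c_2>0 .$$
We know of no earlier example of a fractional power in the growth function of a nilpotent group. As $m$ grows, the third exponent comes arbitrarily close to the second. Our results concern the groups $\Gamma_m$. They do not decide whether free nilpotent groups have rational growth in their standard generators, a possibility raised in [8].

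The heuristic behind the proof is as follows. The faces in [1] are swept by trajectories with as many switching parameters as the dimension of the face. On such a face, integer switching times give a staircase with steps of size $n$, which affects $c_1$. System (1) also has faces whose trajectories have one more parameter, sitting at an interior optimum. Changing this parameter by $\gamma$ costs only $\gamma^2$ and shifts the staircase. So there are about $\sqrt T$ staircases of cost at most $T$. Each comes within distance $T$ of a proportion $(T/n)^{m-1}$ of the face. The typical gap is therefore $T\approx n^{1-1/(2m-1)}$.

A similar balance governs the convex hull of the integer points in a disc [10]. Our passage to random lattices follows J. Marklof's treatment of Frobenius numbers [11].

Section 2 describes the discrete attainable set, and Section 3 lists the faces of the continuous one. Section 4 expresses the difference of their volumes as an integral over the faces. This integral is computed in Sections 5 and 6. Section 7 treats the second generating set. The main theorem is stated in Section 8.

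## 2. Time-optimal problem

Write $\mathbf x=(x_0,x)$, $|x|=\sum_{i=1}^m|x_i|$, and $x_J=\sum_{i\in J}x_i$ for $J\subset\{1,\dots,m\}$. The letter $C$ denotes constants depending only on $m$.

Inverting one generator is an automorphism of $\Gamma_m$. So it is enough to describe the fibres of $S^n$ over the points with $\mathbf x\geqslant0$ and $x_0+|x|\leqslant n$. Put
$$K=\Bigl\lfloor \frac{n+x_0-|x|}2\Bigr\rfloor,\qquad\text{so that}\qquad x_0\leqslant K\leqslant n .$$
A vector $\theta=(p,q,k_1,\dots,k_m)$ is *admissible* if
$$p\geqslant0,\qquad q\geqslant x_0,\qquad k_i\geqslant0,\qquad p+q+\sum k_i=K. \tag{2}$$
We call $p$ and $q$ its *levels* and put
$$L=p+q,\qquad \Pi(\theta)=\prod_{i=1}^m\,[-px_i-Lk_i,\ qx_i+Lk_i].$$
The next statement is analogous to the word length formula for wreath products [12].

**Proposition 1.** *An integer point $(\mathbf x,y)$ lies in $S^n$ if and only if $y\in\Pi(\theta)$ for an admissible integer vector $\theta$.*

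*Proof.* Take a word along which the first coordinate has range $[-p,q]$ and which has $k_i$ letters $s_i^{-1}$. It has at least $2L-x_0$ letters $s_0^{\pm1}$ and exactly $x_i+2k_i$ letters $s_i^{\pm1}$. If its length is at most $n$, then $L+\sum k_i\leqslant K$. A letter $s_i^{\pm1}$ adds to $y_i$ the current first coordinate with the corresponding sign. Hence $y\in\Pi(\theta)$, and we may increase $k_1$ to obtain (2).

Conversely, move the first coordinate along the route $0\to-p\to q\to x_0$. Each of the $x_i+2k_i$ letters $s_i^{\pm1}$ can be inserted at any integer point of $[-p,q]$. This gives every integer point of $\Pi(\theta)$. ∎

Let $U$ be the union of the boxes $\Pi(\theta)$ over admissible integer $\theta$. Let $\mathcal A$ be the union over all admissible real $\theta$; this is the corresponding fibre for the continuous system (1). Both sets lie in the cube $[-2Kn,2Kn]^m$. From now on $u$ denotes a point of $\mathbb R^m$, and $\delta(u)$ is its distance to $U$ in the maximum norm.

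All the boxes contain the origin. Hence, if $u$ has nonzero coordinates with sign vector $\iota$, then for $0\leqslant t\leqslant\min_i|u_i|$,
$$u-t\iota\in U\iff t\geqslant\delta(u). \tag{3}$$

**Proposition 2.** *We have $\delta\leqslant Cn$ on $\mathcal A$, and*
$$|U\cap\mathbb Z^m|=\operatorname{vol}U+O(n^{2m-2}),\qquad \operatorname{vol}(\mathcal A\setminus U)=O(n^{2m-1}).$$

*Proof.* Any admissible vector can be rounded to an admissible integer vector. This moves the sides of its box by $O(n)$, so $\delta\leqslant Cn$. The last estimate then follows from (3). Since the boxes have integer vertices, $\operatorname{vol}U$ is the number of integer points of $U$ with no zero coordinate. ∎

## 3. Types of faces

Call $(\mathbf x,K)$ *regular* if $\mathbf x>0$, $x_0<K$, and the sums $x_J$ are pairwise distinct and differ from $K$ and from $2x_0-K$. For a given $n$, only $O(n^m)$ integer points $\mathbf x$ are not regular.

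Assume regularity, and consider the convex function
$$F(u,p,q)=\sum_i(u_i-qx_i)_++\sum_i(-u_i-px_i)_+-L(K-L),\qquad p\geqslant0,\quad q\geqslant x_0. \tag{4}$$
We have $u\in\mathcal A$ exactly when $\min_{p,q}F\leqslant0$, and the minimum is negative at $u=0$. So $\mathcal A$ is convex, and its boundary is given by $\min_{p,q}F=0$.

For $u\in\partial\mathcal A$, take a minimizer $(p,q)$ and put $k_i=L^{-1}\operatorname{dist}(u_i,[-px_i,qx_i])$. The resulting vector $\theta$ is admissible. Define
$$I_+=\{i:u_i>qx_i\},\quad P_+=\{i:u_i=qx_i\},\quad I_-=\{i:u_i<-px_i\},\quad P_-=\{i:u_i=-px_i\}.$$
The indices in these four sets are called *active*. Put $I=I_+\cup I_-$ and $h=2L-K$. We say that the level $q$ is

- *fixed* if $q=x_0$, $P_+=\varnothing$ and $h>x_{I_+}$;
- *pinned* if $q>x_0$, $|P_+|=1$ and $x_{I_+}<h<x_{I_+\cup P_+}$;
- *free* if $q>x_0$, $P_+=\varnothing$ and $h=x_{I_+}$.

The same terms apply to $p$, with $0,I_-,P_-$ in place of $x_0,I_+,P_+$.

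**Proposition 3.** *For almost every $u\in\partial\mathcal A$ the minimizer is unique, each level is fixed, pinned or free, and at most one level is free. Moreover, $K/2\leqslant L\leqslant K$.*

*Proof.* The necessary and sufficient conditions for a minimum are
$$x_{I_+}\leqslant h,\qquad\text{and}\qquad h\leqslant x_{I_+\cup P_+}\ \text{ if } q>x_0,$$
together with the analogous conditions for $p$. In particular $h\geqslant0$, which gives $L\geqslant K/2$.

Equality cannot occur in these conditions for both levels at once. Indeed, by regularity the two disjoint index sets involved would be empty. Then $h=0$ and $I=\varnothing$, whereas $I=\varnothing$ gives $L=K$ and $h=K$.

Fix the sets $I_\pm,P_\pm$. The point $u$ is determined by its inactive coordinates and by $p,q,(k_i)_{i\in I}$, subject to the equation in (2). This leaves $m+1-|P_+|-|P_-|$ parameters.

Count as a *constraint* each element of $P_\pm$, and each of the relations $p=0$, $q=x_0$, $h=x_J$ that holds. By regularity, the relations that hold, together with the equation in (2), are independent. Thus the points with three or more constraints form a set of dimension at most $m-2$. Each level supplies a constraint of its own. When there are no further constraints, each level is of one of the three kinds.

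Finally, strict convexity of $L^2-KL$ determines $L$. A level that is not free is then determined by its strict inequalities. ∎

A *type* $\tau$ consists of the sets $I_\pm,P_\pm$ and the kinds of the two levels. The points of a given type form a *face*. On a face with a free level we have $I\ne\varnothing$, and $L$ depends only on $(\mathbf x,K)$.

Let $\theta^\circ$ be the list of the pinned levels and the numbers $k_i$, $i\in I$, with one entry omitted. If $I\neq\varnothing$, we omit one of the $k_i$. Then $\theta^\circ$ and the inactive $u_i\in(-px_i,qx_i)$ are smooth coordinates on the face. The triples $(\mathbf x,K,\theta^\circ)$ range over an open convex polyhedral cone $\mathcal C_\tau$. It is given by $\mathbf x>0$, by $k_i>0$ for $i\in I$, and by the strict inequalities defining the kinds of the levels.

Let $V(n)$ be the sum of $\operatorname{vol}\mathcal A$ over all fibres, with all signs of $\mathbf x$.

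**Proposition 4.** *There are constants $c_0>0$ and $c'$ such that $V(n)=c_0n^D+c'n^{D-1}+O(n^{D-2})$.*

*Proof.* As a function of real $(\mathbf x,K)$, the volume is homogeneous of degree $2m$. It is continuous, by the analogue of (3) for $\mathcal A$.

We have $m\operatorname{vol}\mathcal A=\int_{\partial\mathcal A}\langle u,\nu\rangle\,dA$, where $\nu$ is the outer unit normal. In the coordinates of a face, the integrand is a nonvanishing polynomial determinant. After integrating out the inactive coordinates, we integrate a polynomial over a section of $\mathcal C_\tau$. So the volume is piecewise polynomial, with polyhedral pieces.

Separating the two parities of $x_0+\dots+x_m$ gives
$$V(n)=W(n)+W(n-1),\qquad W(n)=n^{2m}\sum f(\mathbf x/n).$$
Here $f$ is a continuous piecewise polynomial function on the unit cross-polytope $Q\subset\mathbb R^{m+1}$. The sum is over the integer points of $nQ$ whose coordinate sum has the parity of $n$.

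If a vertex is taken as the origin, $Q$ is a lattice polytope for the lattice of vectors with even sum. The Euler–Maclaurin formula gives
$$\sum f(\mathbf x/n)=\tfrac12n^{m+1}\int_Qf+\tfrac12n^m\int_{\partial Q}f+O(n^{m-1}),$$
with the lattice measure on the facets. The walls between polynomial pieces do not affect this formula: they meet $O(n^m)$ lattice cells, and each such cell contributes an error $O(1/n)$. ∎

## 4. The missing volume

On $\partial\mathcal A$ put $d\sigma=\|\nu\|_1\,dA$. By (3),
$$\operatorname{vol}(\mathcal A\setminus U)=\int_{\partial\mathcal A}\min(\delta(u),|u_1|,\dots,|u_m|)\,d\sigma. \tag{5}$$
Let $\mu_n$ be the measure on pairs $(\mathbf x,u)$ obtained by summing $n^{2-D}\sigma$ over the regular integer points $\mathbf x>0$.

For each type, use the coordinates $\mathbf x/n$, $\theta^\circ/n$ and the inactive $u_i/n^2$. They range over a bounded set. In them, $\mu_n$ has bounded density with respect to the product of normalized counting measure and Lebesgue measure.

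Let $gn$ be the least slack in the inequalities defining $\mathcal C_\tau$. Put $\ell=K/n$ and $\rho=g\ell$, and note that $g,\ell\leqslant1$. Fix a large constant $C_1=C_1(m)$. A point of a face is *good* if

- $\rho\geqslant C_1n^{-1/2}$, and
- each inactive $u_i$ is at distance at least $C_1n^{3/2}$ from $-px_i$, $0$ and $qx_i$.

The constants $C$ in the pointwise estimates below do not depend on $C_1$.

**Proposition 5.** *The points that are not good have measure $O(n^{-3/8})$. Moreover,*
$$\int\min(n,\sqrt n/\rho)\,d\mu_n=O(n^{5/8}), \tag{6}$$
$$b(n)=V(n)-2^{m+1}n^{D-2}\Bigl(\int\delta\,d\mu_n+O(n^{5/8})\Bigr). \tag{7}$$

*Proof.* Let $1/n\leqslant\eta\leqslant1$. Up to $O(1)$, each slack is a nonzero linear form in $(\mathbf x,n,\theta^\circ)$. So $\mu_n(g<\eta)=O(\eta)$.

If $\ell<\eta$, then both $x_0$ and $n-|x|$ are $O(\eta n)$. Also $\sigma(\partial\mathcal A)\leqslant C(Kn)^{m-1}$ by convexity. Hence $\mu_n(\ell<\eta)=O(\eta^{m+1})=O(\eta^3)$. It follows that
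$$\mu_n(\rho<\eta)\leqslant\mu_n(g<\eta^{3/4})+\mu_n(\ell<\eta^{1/4})=O(\eta^{3/4}).$$
This gives (6). It also gives the first statement, because the condition on the inactive coordinates removes measure $O(n^{-1/2})$.

At a good point, each active coordinate satisfies $|u_i|\geqslant\rho^2n^2/2$. So the minimum in (5) equals $\delta(u)$ there. By Proposition 2, replacing point counts by volumes costs $O(n^{D-2})$ in total. So does omitting the missing volume of the nonregular fibres. This proves (7). ∎

Now compare a point $u$ of a face with the box $\Pi(\theta+\xi)$, where $\theta+\xi$ is admissible. Write
$$\xi=(\alpha,\beta,\kappa_1,\dots,\kappa_m),\qquad \gamma=\alpha+\beta .$$
Then
$$\gamma+\sum\kappa_i=0,\qquad \kappa_i\geqslant0\ \text{ for } i\notin I,\qquad\text{and a fixed level does not decrease.} \tag{8}$$
For an active index $i$, the box falls short of $u_i$ by
$$d_i=l_i(\xi)-\gamma\kappa_i,\qquad 
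l_i(\xi)=\begin{cases}-\beta x_i-\gamma k_i-L\kappa_i,& i\in I_+\cup P_+,\\ -\alpha x_i-\gamma k_i-L\kappa_i,& i\in I_-\cup P_-.\end{cases}$$
All maxima of $d_i$ and $l_i$ below are over the active indices.

Put $\lambda_i=1$ on $I$, $\lambda_i=(h-x_{I_\pm})/x_i$ on $P_\pm$, and $\lambda_i=0$ otherwise. Let $X_\pm=\sum_{i\in I_\pm\cup P_\pm}\lambda_ix_i$. From $\sum k_i=K-L$ and (8) we obtain the identities
$$\sum\lambda_id_i=\alpha(h-X_-)+\beta(h-X_+)+(L+\gamma)\sum(1-\lambda_i)\kappa_i+\gamma^2, \tag{9}$$
$$\sum\lambda_il_i=\alpha(h-X_-)+\beta(h-X_+)+L\sum(1-\lambda_i)\kappa_i. \tag{10}$$
The coefficient $h-X_\pm$ vanishes for a pinned or free level, and it is at least $gn$ for a fixed one. So every term on the right is nonnegative.

The distance from $u$ to the box is at least $\max d_i$. Suppose that $u$ is good, $\xi$ satisfies (8), and $\|\xi\|\leqslant C\sqrt n$. Then $\theta+\xi$ is admissible and the inactive coordinates of $u$ stay within the box. In that case the distance equals $\max d_i$.

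**Proposition 6.** *Let $u$ be good, let $\theta+\xi$ be admissible, and let $\max d_i\leqslant Cn$. Then:*

1. *$|\gamma|\leqslant C\sqrt n$, and $\kappa_i\leqslant C/\rho$ for $i\notin I$;*
2. *a level that is not free changes by at most $C/g$;*
3. *$\|\xi\|\leqslant C/\rho$ if no level is free or if $\gamma=0$.*

*Statement 3 also holds, without assuming that $u$ is good, for every $\xi$ satisfying (8) and $\max l_i\leqslant Cn$.*

*Proof.* Each term on the right of (9) is at most $Cn$, and each $\lambda_id_i$ is at least $-Cn$. Hence $|\gamma|\leqslant C\sqrt n$ and $L+\gamma\geqslant L/2\geqslant\ell n/4$. Since $1-\lambda_i\geqslant g$ for $i\notin I$, we get statement 1. We also get statement 2 for a fixed level.

Let $q$ be pinned by the index $i$. Then $d_i=-\beta x_i-(L+\gamma)\kappa_i$, and
$$\beta\lambda_ix_i\leqslant-\lambda_id_i\leqslant Cn,\qquad -\beta(1-\lambda_i)x_i=(1-\lambda_i)\bigl(d_i+(L+\gamma)\kappa_i\bigr)\leqslant Cn.$$
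Both $\lambda_ix_i$ and $(1-\lambda_i)x_i$ are at least $gn$, so $|\beta|\leqslant C/g$. A pinned $p$ is treated in the same way.

In statement 3, both $\alpha$ and $\beta$ are $O(1/g)$. For $i\in I$, the bound $|d_i|\leqslant Cn$ then gives $|\kappa_i|\leqslant C/\rho$.

For the last claim, repeat the argument with (10) in place of (9) and $L$ in place of $L+\gamma$. ∎

## 5. The linearized problem

On each face define
$$\psi=\min_\xi\ \max_i\ l_i(\xi).$$
The minimum is over the vectors $\xi$ satisfying (8) and the following condition.

- If no level is free, then $\theta+\xi$ is an integer vector.
- If a level is free, then $\gamma=0$. Only the other level of $\theta+\xi$ and the numbers $\kappa_i$, $i\notin I$, are required to be integers.

Rounding and (10) give $0\leqslant\psi\leqslant Cn$. By Proposition 6 the minimum is attained, at a vector of norm at most $C/\rho$.

**Proposition 7.** *There is a constant $c''$ such that $\int\psi\,d\mu_n=c''n+O(n^{5/8})$.*

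*Proof.* Fix a type and put $z=(\mathbf x,K,\theta^\circ)/n$. The set of competing vectors $\xi$ depends only on the fractional part $\varphi$ of $\theta^\circ$. The coefficients of $l_i$ are linear in $nz$. Thus $\psi=n\Psi(z,\varphi)$, where $\Psi$ is defined for all $z\in\mathcal C_\tau$ and all $\varphi$, and does not depend on $n$.

For bounded $z$ the function $\Psi$ is bounded. The bound on the minimizers gives
$$|\Psi(z,\varphi)-\Psi(z',\varphi)|\leqslant \frac{C\|z-z'\|}{\min(\rho(z),\rho(z'))}.$$
After integrating out the inactive coordinates, the density of $\mu_n$ is a polynomial $w(z)$.

Divide the space of $(\mathbf x,\theta^\circ)$ into unit cubes. Discard the cubes that come within $O(1)$ of the boundary, of the nonregular points, or of the set $\rho<C_1n^{-1/2}$. Their total measure is $O(n^{-3/8})$.

On each remaining cube, $\varphi$ runs once over the torus. For fixed $\varphi$, a change of $z$ by $O(1/n)$ changes $w\Psi$ by $O(n^{-1/2})$. In particular, we may drop the integer part in the definition of $K$. So the contribution of the type is
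$$n\iint w(z)\Psi(z,\varphi)\,d\varphi\,dz+O(n^{5/8}),$$
where $z$ runs over the section $2K=1+x_0-|x|$ of $\mathcal C_\tau$. ∎

Suppose that a level is free. We write the formulas for a free $p$. For a free $q$, interchange $(p,\alpha,I_-)$ and $(q,\beta,I_+)$. Put
$$\vartheta_i=\frac{k_i+x_i}{L}\ \ (i\in I_-),\qquad \vartheta_i=\frac{k_i}{L}\ \ (i\notin I_-),\qquad \zeta=(1,0,-\vartheta).$$
Since $h=x_{I_-}$, we have $\sum\vartheta_i=1$. Also $l_i(\zeta)=0$ for all active $i$.

Let $j=|I|$. For a vector supported on $I$, a prime will denote the list of its first $j-1$ entries in $I$. Define
$$A_\vartheta(\gamma,\kappa')=(\gamma,\ \kappa'+\gamma\vartheta')\qquad\text{on }\ \mathbb R\times\mathbb R^{j-1}.$$
Let $T$ be the least number such that every translate of the lattice $A_\vartheta\mathbb Z^j$ meets the box
$$\{(\gamma,\varepsilon'):\ \gamma^2\leqslant T,\ \ \|\varepsilon'\|_\infty\leqslant T/n\}. \tag{11}$$
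Rounding shows that $T\leqslant n$. On faces with no free level put $T=0$.

**Proposition 8.** *At good points,*
$$-C\sqrt n/\rho\ \leqslant\ \delta-\psi\ \leqslant\ C\sqrt n/\rho+CT .$$

*Proof.* Suppose first that no level is free. Apply Proposition 6 to the minimizers for $\delta$ and for $\psi$. For both of them, $\|\xi\|\leqslant C/\rho\leqslant C\sqrt n$. So each competes in the other problem, and $|d_i-l_i|=|\gamma\kappa_i|\leqslant C\sqrt n/\rho$.

Now let $p$ be free, and let $\xi$ realize $\delta$. We have
$$\sum_{i\in I}l_i=\beta(h-x_{I_+})+L\sum_{i\notin I}\kappa_i,\qquad \sum_{i\in I}d_i=\sum_{i\in I}l_i+\gamma^2+\gamma\sum_{i\notin I}\kappa_i .$$
By Proposition 6, the mean of $l_i$ over $I$ is at most $\delta+C\sqrt n/\rho$. The same bound holds for $l_i$ with $i\in P_+$.

Keep $\beta$ and the numbers $\kappa_i$, $i\notin I$. Put $\alpha=-\beta$, and choose real $\kappa_i$, $i\in I$, satisfying (8) so that the corresponding $l_i$ are equal. This changes neither their mean nor $l_i$ for $i\in P_+$. The new vector competes for $\psi$, which proves the left inequality.

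For the right inequality, let $\tilde\xi$ realize $\psi$ and consider
$$\xi=\tilde\xi+\gamma\zeta+(0,0,\varepsilon),$$
where $\varepsilon$ is supported on $I$ and has sum zero. The pairs $(\gamma,\varepsilon')$ for which $\theta+\xi$ is an integer vector form a translate of $A_\vartheta\mathbb Z^j$. Choose one in the box (11). Then $\|\xi\|\leqslant C\sqrt n$, and
$$d_i=l_i(\tilde\xi)-\gamma\tilde\kappa_i+\vartheta_i\gamma^2-(L+\gamma)\varepsilon_i. \tag{12}$$
This is at most $\psi+C\sqrt n/\rho+CT$. ∎

To estimate $T$ we use the flatness theorem [13]. It says that a convex body in $\mathbb R^j$ containing no point of a lattice has width at most $C(j)$ with respect to some nonzero vector of the dual lattice.

**Proposition 9.** *On the faces with a free level and $|I|=j\geqslant2$,*
$$\mu_n(T>t)\leqslant Cn^{j-1}t^{1/2-j},\qquad \int T\,d\mu_n=O\bigl(n^{1-\frac1{2j-1}}\bigr).$$
*If $j=1$, then $T\leqslant1$.*

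*Proof.* The case $j=1$ is clear. For $j\geqslant2$ we may assume that $t$ exceeds a large constant. If $T>t$, the flatness theorem gives a nonzero $(a_0,a)\in\mathbb Z\times\mathbb Z^{j-1}$ with
$$\|a\|\leqslant Cn/t,\qquad |a_0-a\cdot\vartheta'|\leqslant Ct^{-1/2}.$$
Necessarily $a\ne0$. There are $O((n/t)^{j-1})$ choices of $a$. Each confines $\vartheta'$ to a subset of the unit cube of measure $O(t^{-1/2})$.

The number $L\leqslant n$ is constant on the face, and $dk'=L^{j-1}d\vartheta'$. So $\vartheta'$ has bounded density under $\mu_n$. This proves the tail bound, and integration in $t$ gives the second bound. ∎

## 6. Principal faces

A face is *principal* if it has a free level and $|I|=m$. Its other level is then fixed, and $\psi=0$ with $\tilde\xi=0$.

For $\vartheta$ in the standard simplex and $(s,w)\in\mathbb R\times\mathbb R^{m-1}$, put
$$\Phi_\vartheta(s,w)=\max_{1\leqslant i\leqslant m}(\vartheta_is^2-w_i),\qquad w_m=-w_1-\dots-w_{m-1}.$$
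Note that $m\,\Phi_\vartheta\geqslant\max(s^2,\|w\|_\infty)$.

For a translate $\Lambda$ of a unimodular lattice in $\mathbb R^m$, let $M(\vartheta,\Lambda)=\min_\Lambda\Phi_\vartheta$. This function is continuous, and it is positive unless $0\in\Lambda$. Let $\overline M(\vartheta)>0$ be its mean when the lattice is Haar distributed and the translation is uniform.

Let $\mathcal X$ be the space of unimodular lattices in $\mathbb R^m$ with its Haar probability measure. Put $B_R(\gamma,\varepsilon')=(R^{-1}\gamma,\ R^{1/(m-1)}\varepsilon')$. We need the equidistribution of expanding horospheres; see [14, Section 5] or [11].

**Theorem 1.** *For every bounded continuous function $f$ on $[0,1]^{m-1}\times\mathcal X$,*
$$\lim_{R\to\infty}\int f(\vartheta',B_RA_\vartheta\mathbb Z^m)\,d\vartheta'=\iint f(\vartheta',\Lambda)\,d\Lambda\,d\vartheta'.$$

**Proposition 10.** *The integral of $\delta\,d\mu_n$ over the principal faces equals $(c'''+o(1))\,n^{1-\frac1{2m-1}}$, where*
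$$c'''=2m\sum_J\iint L^{2m-1-\frac1{2m-1}}\ \overline M(\vartheta)\,d\vartheta'\,d\mathbf x\ \in(0,\infty). \tag{13}$$
*In (13), $L=(1+x_0-|x|+2x_J)/4$. The integral is over the points $\mathbf x>0$ with $L>x_0$ and $2x_J>|x|$, and over the points $\vartheta$ of the simplex with $L\vartheta_i>x_i$ for $i\in J$.*

*Proof.* Consider the principal face with $p$ free and $I_-=J$. After division by $n$, its defining inequalities become those in (13), up to $O(1/n)$. On this face $d\sigma=mL^{2m-2}d\vartheta'$. The face with $q$ free and $I_+=J$ gives the same contribution.

Put $R=L^{(m-1)/(2m-1)}$. Let $\mathbf x/n$ tend to an interior point of its domain, and keep $\vartheta$ in a compact part of its limiting range. Then $g$ and $\ell$ are bounded below.

*Reduction to a lattice.* By (12), $\delta\leqslant CT$. Fix $N$ and restrict to the set $T\leqslant NR^2$. By the proof of Proposition 9, the omitted $\vartheta'$ have small measure when $N$ is large, uniformly in $n$.

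If $\beta\geqslant1$, then (9) gives $\max d_i\geqslant gn/m$. So for large $n$ the optimal vector has $\beta=0$, and
$$d_i=\vartheta_i\gamma^2-(L+\gamma)\varepsilon_i,\qquad (\gamma,\varepsilon')\in A_\vartheta\bigl(\mathbb Z^m-(p,L\vartheta')\bigr).$$
Here we used that $k'-L\vartheta'$ is an integer vector.

The minimizers of $\max d_i$, with or without the term $\gamma\varepsilon_i$, satisfy $\gamma=O_N(R)$ and $\varepsilon=O_N(R^2/L)$. So they give admissible vectors, and $\gamma\varepsilon_i=o(R^2)$. Since $LR^{-1/(m-1)}=R^2$, we obtain
$$R^{-2}\delta=M(\vartheta,\Lambda_\vartheta)+o(1),\qquad \Lambda_\vartheta=B_RA_\vartheta\bigl(\mathbb Z^m-(p,L\vartheta')\bigr). \tag{14}$$

*Equidistribution.* Integrate a compactly supported continuous function of $(\vartheta',\Lambda_\vartheta)$ over $\vartheta'$. For $\omega\in[0,1]^{m-1}$, substitute $\vartheta'+\omega/L$ for $\vartheta'$. This multiplies $B_RA_\vartheta$ on the left by a shear of size
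$$O\bigl(R^{m/(m-1)}/L\bigr)=O(1/R).$$
Hence, with an error $o(1)$, we may replace $(p,L\vartheta')$ in (14) by $(p,L\vartheta'+\omega)$.

We may also translate $\Lambda_\vartheta$ by $(-\omega_0/R,0)$, where $\omega_0\in[0,1]$. The vector then becomes
$$(p+\omega_0,\ L\vartheta'+\omega-\omega_0\vartheta').$$
Averaging over $(\omega_0,\omega)$ makes it uniform modulo $\mathbb Z^m$. Now apply Theorem 1. In the limit, $\Lambda_\vartheta$ is a Haar distributed lattice with a uniform translation, independent of $\vartheta$. By (14), $R^{-2}\delta$ converges in distribution to $M$, jointly with $\vartheta$.

*Convergence of the integrals.* The points that are not good contribute $O(n^{5/8})$. This is negligible, since $5/8<2/3\leqslant1-1/(2m-1)$.

At all good points of principal faces, $\delta\leqslant CT$. By Proposition 9, the function $n^{-1+1/(2m-1)}T$ exceeds $N$ on a set of measure $O(N^{1/2-m})$. As $m\geqslant2$, these functions are uniformly integrable. We can therefore pass to the limit in the integral over $\vartheta$ and in the sum over $\mathbf x$. The limit is finite and is given by (13).

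It is positive, because for $J=\{1,\dots,m\}$ and all small $\mathbf x>0$ the range of $\vartheta$ has positive measure. ∎

## 7. A generating set with rational growth

Let $Z=\{(0,0,y):y\in\mathbb Z^m,\ \|y\|_1\leqslant m\}$ and $S'=SZ$. This is a symmetric generating set with the same image in the abelianization as $S$.

We use a theorem of Benson in the form given in [8, Theorem 4 of the arXiv version]. Suppose that finite sets $E(n)\subset\mathbb Z^d$ are defined by a fixed finite system of linear equations and inequalities, with integer coefficients, in the point and in $n$. Then $\sum_n z^n\sum_{E(n)}f$ is a rational function for every polynomial $f$ with rational coefficients.

**Proposition 11.** *The growth series of $S'$ is rational, and $|S'^{\,n}|=b(n)+O(n^{D-1})$.*

*Proof.* A fibre of $S'^{\,n}=S^nZ^n$ consists of the integer points at $\ell^1$-distance at most $mn$ from $U$. This gives the second statement, as in Proposition 2.

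*The fibres.* Fix integer levels with $L\leqslant K$, and put $\Delta_i=\operatorname{dist}(y_i,[-px_i,qx_i])$. The $\ell^1$-distance from $y$ to $\Pi(\theta)$ is
$$\sum(\Delta_i-Lk_i)_+\ \geqslant\ F(y,p,q).$$
Equality holds if $L=0$. If $\sum\lfloor\Delta_i/L\rfloor\geqslant K-L$, we obtain equality by choosing $k_i\leqslant\lfloor\Delta_i/L\rfloor$. Otherwise we can choose $k_i\geqslant\lfloor\Delta_i/L\rfloor$, and the distance is at most $mL\leqslant mn$.

Thus $y$ lies in the fibre if and only if $\min F(y,p,q)\leqslant mn$. The minimum is over integers $p\geqslant0$, $q\geqslant x_0$ with $p+q\leqslant K$.

*The minimizer.* Assign to $y$ its lexicographically first minimizer. A pair $(p,q)$ is this minimizer exactly when it is preferred to its feasible neighbours in the directions $\pm(1,0)$, $\pm(0,1)$, $\pm(1,-1)$.

Indeed, $F$ is a sum of convex functions of $p$, $q$ and $p+q$. It remains so after adding a small linear term to break ties. Every displacement is a sum of the listed steps along which all three quantities are monotone. By convexity, the total increment of $F$ is at least the sum of the increments of these steps, each taken at $(p,q)$.

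*The count.* Put $r_i=y_i-qx_i$ if $y_i\geqslant0$, and $r_i=-y_i-px_i$ otherwise. Call $i$ *high* if $r_i>x_i$, *middle* if $|r_i|\leqslant x_i$, and *low* if $r_i<-x_i$. Split into finitely many cases according to:

- these classes, the signs of the $y_i$, and the signs of the middle $r_i$;
- which coordinates of $\mathbf x$ vanish;
- whether each of $p,q$ equals $0$, equals $1$, or is at least $2$.

In each case, the comparisons with the neighbours are linear in $\mathbf x,K,p,q$ and the middle $r_i$. So are the restrictions on the middle $r_i$. The number of values of a low coordinate is a polynomial in $\mathbf x,p,q$.

If there are $j$ high coordinates, the inequality $F\leqslant mn$ leaves $\binom Hj$ choices for them, where
$$H=mn+L(K-L)-\sum_{\rm high}x_i-\sum_{\rm middle}(r_i)_+ .$$
This is a polynomial count, because $H\geqslant mn-|x|\geqslant0$. Finally, $K$ is defined by $2K\leqslant n+x_0-|x|\leqslant2K+1$. So Benson's theorem applies in every case. ∎

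## 8. Conclusion

It remains to add up the contributions of the faces.

**Theorem 2.** *Let $m\geqslant2$ and $D=3m+1$. Let $b(n)$ be the growth function of $\Gamma_m$ with respect to the standard generating set $S$.*

1. *There are a positive rational number $c_0$, a real number $c_1$ and a number $c_2>0$ such that*
$$b(n)=c_0n^D+c_1n^{D-1}-(c_2+o(1))\,n^{D-1-\frac1{2m-1}}.$$
*Here $c_2=2^{m+1}c'''$, with $c'''$ given by (13).*
2. *The growth series of $(\Gamma_m,S)$ has the unit circle as a natural boundary. In particular, it is transcendental and satisfies no nontrivial linear differential equation with polynomial coefficients.*
3. *The growth function of $(\Gamma_m,S')$ is eventually a quasi-polynomial with the same leading term $c_0n^D$.*

*Proof.* On a face with a free level that is not principal, $|I|\leqslant m-1$. So Propositions 5 and 7–10 give
$$\int\delta\,d\mu_n=c''n+(c'''+o(1))\,n^{1-\frac1{2m-1}}+O\bigl(n^{5/8}+n^{1-\frac1{2m-3}}\bigr).$$
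Both error terms have smaller order than the second term. Substituting into (7) and using Proposition 4, we obtain the expansion in statement 1.

A rational series with polynomially bounded integer coefficients has eventually quasi-polynomial coefficients. Hence Proposition 11 gives statement 3 and the rationality of $c_0$.

For the same reason, the expansion in statement 1 shows that the growth series of $S$ is not rational. By the Pólya–Carlson theorem [15], an integer power series with radius of convergence $1$ is either rational or has the unit circle as a natural boundary. This proves statement 2. ∎

Letting $m$ grow, we see that there is no $\varepsilon>0$ for which the growth functions of all step 2 nilpotent groups have the form $c_0n^D+c_1n^{D-1}+O(n^{D-1-\varepsilon})$.
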